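# Tightness of the slack matrix SDP for inscribability of polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gouveia, Hare and Wiebe search for inscriptions of a polytope with a semidefinite program (SDP) that has one adjustable weight for each nonzero entry of the slack matrix. We ask whether every inscribable polytope admits weights that make an inscription optimal. The answer is no. In every dimension $d\ge 7$, we construct infinitely many inscribable polytopes for which no inscription is optimal, for any weights and even for any nonlinear penalty on the slack matrix. In the other direction, we show that the convex hull of $n$ random points on a sphere of fixed dimension is the unique optimum for some positive weights, with probability tending to one as $n\to\infty$.

## 1 Introduction

A polytope is *inscribable* if it is combinatorially equivalent to a polytope whose vertices lie on a sphere. Rivin [13] characterized the inscribable 3-polytopes by a linear program. Higher dimensions are much harder [10]: Adiprasito, Padrol and Theran [1] proved universality theorems for inscribed polytopes, and Firsching [8] relied on nonlinear optimization to inscribe small examples.

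Chen, Gouveia, Hare and Wiebe [5] proposed a convex approach. They express inscribability as a rank minimization problem involving the slack matrix, replace the rank by the trace, and reward each positive slack with a weight $\lambda_{ij}\ge0$. We call the resulting SDP *tight* for a polytope if some choice of weights makes an inscription optimal. They prove tightness for polygons, simplices, cubes and cross-polytopes, and tune the weights numerically for other polytopes. When tuning fails, it is unclear whether good weights were missed or do not exist. This leads to the following question.

> Is the SDP tight for every inscribable polytope?

A positive answer would reduce inscribability to a search over the weights. In this paper, we show that the answer is negative in every dimension $d\ge7$ (Theorem 7). In our examples, every inscription is beaten by a feasible matrix with the *same* slack block and a smaller trace, so no penalty or constraint on the slacks can help. The main difficulty is to exclude all inscriptions at once, including their images under the noncompact Möbius group.

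We also show that tightness needs no symmetry. An inscription whose facets are small and well spread is the unique optimum for some positive weights (Theorem 8). This covers random inscribed polytopes with many vertices (Corollary 9). It also implies that every inscribable polytope is a facet of one for which the SDP is tight (Corollary 11), so the failure cannot be explained by forbidden faces. For $d\ge3$ and fewer than $\binom{d+1}2$ vertices, by contrast, a random inscription is almost surely not optimal for any weights (Proposition 10).

Two of our tools are borrowed. The optimality criterion in Section 2 adapts the quadric criterion of Connelly and Gortler [7] for universal rigidity of complete bipartite frameworks, which builds on [2, 6]. Passing the shape of a polygon through prisms, and recording incidences in extra dimensions, are ideas from the study of realization spaces [11].

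Section 2 recalls the SDP and characterizes the inscriptions that are optimal for some real weights. Section 3 constructs the counterexamples. Section 4 proves the positive results, and Section 5 discusses what remains open.

### 1.1 Notation

We write $\mathbb 1$ for an all-one vector or matrix, $e_i$ for a coordinate vector, and $\mathcal S^{d-1}$ for the unit sphere in $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm.

An *inscribed realization* of a $d$-polytope is a combinatorially equivalent polytope with vertices on $\mathcal S^{d-1}$. We call it an *inscription* if the origin is in its interior. Möbius transformations of the sphere map inscribed realizations to inscribed realizations. They also preserve the cross-ratio $\|x-p\|\|y-q\|/(\|x-y\|\|p-q\|)$.

## 2 Characterizing optimal inscriptions using second moments

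In this section, we state the SDP and decide when a given inscription solves it, allowing weights of either sign.

### 2.1 Problem formulation

Let $P$ be a $d$-polytope with $n$ vertices and $m$ facets. Let $I^z$ be the set of pairs $(i,j)$ such that vertex $i$ lies on facet $j$. The SDP of [5] is

$$
\begin{aligned}
\min_X\quad&\operatorname{tr}(X)-\sum_{(i,j)\notin I^z}\lambda_{ij}S_{ij}\\
\text{s.t.}\quad&X=\begin{bmatrix}1&\mathbb 1^\top&\mathbb 1^\top\\ \mathbb 1&A&S\\ \mathbb 1&S^\top&B\end{bmatrix}\succeq0,\\
&S_{ij}=0\ \text{ for }(i,j)\in I^z,\qquad A_{ii}=2\ \text{ for }i=1,\dots,n.
\end{aligned}\tag{1}
$$

By Gram factorization, the feasible matrices are exactly the matrices

$$
X(V,H)=WW^\top,\qquad W=\begin{bmatrix}1&0\\ \mathbb 1&V^\top\\ \mathbb 1&-H^\top\end{bmatrix},
$$

where the columns of $V=[v_1\cdots v_n]$ and $H=[h_1\cdots h_m]$ lie in some $\mathbb R^r$, each $\|v_i\|=1$, and $v_i^\top h_j=1$ on $I^z$. For such a matrix,

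$$
S=\mathbb 1-V^\top H,\qquad \operatorname{tr}(X)=1+2n+m+\|H\|_F^2 .
$$

We identify an inscription having vertices $v_i$ and facet inequalities $h_j^\top x\le1$ with the pair $(V,H)$. By the proof of [5, Theorem 3], inscriptions give exactly the feasible matrices of rank $d+1$ with $S_{ij}>0$ outside $I^z$. We call an inscription *optimal* if $X(V,H)$ solves (1).

### 2.2 The criterion

We first put the dual certificate in a convenient form.

**Lemma 1.** *Let $(V,H)$ be an inscription. Suppose that a diagonal matrix $D$ and a matrix $N\in\mathbb R^{n\times m}$ satisfy*

$$
VN=H,\qquad NH^\top=DV^\top,\qquad D-NN^\top\succeq0. \tag{2}
$$

*Then $(V,H)$ is optimal for the weights $\lambda_{ij}=-2N_{ij}$. If moreover $D-NN^\top$ has rank $n-d$ and the matrices $v_iv_i^\top$ span the symmetric matrices, then $X(V,H)$ is the unique solution of (1).*

*Proof.* On the feasible set, the norms $\|v_i'\|$ and the products $v_i'^\top h_j'$ with $(i,j)\in I^z$ are constant. Hence, up to an additive constant, the objective at $X(V',H')$ equals

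$$
\|H'\|_F^2-2\sum_{i,j}N_{ij}v_i'^\top h_j'+\sum_iD_{ii}\|v_i'\|^2
=\|H'-V'N\|_F^2+\operatorname{tr}\big(V'(D-NN^\top)V'^\top\big).
$$

By (2), both terms on the right are nonnegative and vanish at $(V,H)$.

Under the additional assumptions, the rows of $V$ span the kernel of $D-NN^\top$. Every minimizer therefore has $V'=MV$ and $H'=V'N=MH$ for some matrix $M$. Since $v_i^\top(M^\top M-I)v_i=0$ for all $i$, we get $M^\top M=I$, and so $X(V',H')=X(V,H)$. ∎

Write $G=HH^\top=\sum_jh_jh_j^\top$, which is positive definite. We call an inscription *balanced* if

$$
G=\sum_{i=1}^nD_i\,v_iv_i^\top\qquad\text{for some }D_1,\dots,D_n\ge0. \tag{3}
$$

**Proposition 2** (Inspired by [7, Theorems 2.2 and 4.4])**.** *For an inscription $(V,H)$, the following are equivalent.*

1. *It is optimal for some real weights.*
2. *No feasible matrix has the same block $S$ as $X(V,H)$ and a smaller trace.*
3. *It is balanced.*

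*Proof.* The first statement clearly implies the second.

Suppose that the inscription is not balanced. By Farkas' lemma, there is a symmetric $Y$ with $v_i^\top Yv_i\ge0$ for all $i$ and $\operatorname{tr}(YG)<0$. For small $t>0$, set

$$
v_i'=\Big((I-tY)^{1/2}v_i,\ \sqrt{t\,v_i^\top Yv_i}\Big),\qquad h_j'=\big((I-tY)^{-1/2}h_j,\ 0\big).
$$

Then $\|v_i'\|=1$ and $v_i'^\top h_j'=v_i^\top h_j$ for all $i,j$, while

$$
\|H'\|_F^2=\operatorname{tr}(G)+t\operatorname{tr}(YG)+O(t^2)<\|H\|_F^2 .
$$

Thus the second statement implies the third.

Finally, assume (3), and put $D=\operatorname{diag}(D_i)$ and $N=DV^\top G^{-1}H$. The two equations in (2) are immediate. The matrix $U=D^{1/2}V^\top G^{-1/2}$ has orthonormal columns, so $D-NN^\top=D^{1/2}(I-UU^\top)D^{1/2}\succeq0$. Lemma 1 gives the first statement. ∎

## 3 Polytopes where the SDP is never tight

In this section, we construct inscribable polytopes with no balanced inscription. We first show that two suitable small clusters of vertices rule out (3). A Möbius transformation can enlarge any one cluster, so we build a polytope with three. We force them so far apart that two remain small in every inscription.

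### 3.1 An obstruction

**Lemma 3.** *Consider a balanced inscription with $m$ facets. Let $F,F'$ be facets, and let $K,K'$ be the sets of vertices not on $F,F'$, respectively. Suppose that $K\cap K'=\varnothing$. Suppose also that there are vertices $p,p'\in F\cap F'$ with $\|v-p\|\le\varepsilon$ for all $v\in K$ and $\|v-p'\|\le\varepsilon$ for all $v\in K'$. Then $16m\varepsilon^4\ge1$.*

*Proof.* We may assume $\varepsilon\le1/2$. Let $h,h'$ be the columns of $H$ belonging to $F,F'$, and put $g=h'-h\neq0$. Then $g^\top v=0$ for every vertex outside $K\cup K'$, including $p$ and $p'$. Hence $|g^\top v|\le\varepsilon\|g\|$ on $K\cup K'$. Writing $D(K)=\sum_{v_i\in K}D_i$, we obtain from (3) that

$$
\tfrac12\|g\|^4\le(h^\top g)^2+(h'^\top g)^2\le g^\top Gg\le\varepsilon^2\|g\|^2\big(D(K)+D(K')\big). \tag{4}
$$

To bound $D(K)$, write the origin as a convex combination $\sum_i\beta_iv_i$, and put

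$$
t=\sum_{v_i\in K}\beta_i,\qquad z=\sum_{v_i\in K}\beta_iv_i .
$$

The slack $1-h^\top v_i$ vanishes outside $K$. On $K$ it equals $g^\top v_i$, because $K\subseteq F'$. Therefore

$$
1=\sum_i\beta_i(1-h^\top v_i)\le t\varepsilon\|g\|.
$$

Both $z$ and $-z=\sum_{v_i\notin K}\beta_iv_i$ lie in the polytope, so $|h_j^\top z|\le1$ for all $j$. Any two points of $K$ have inner product at least $1-2\varepsilon^2\ge1/2$, so $v^\top z\ge t/2$ for $v\in K$. By (3),

$$
m\ge z^\top Gz\ge D(K)\,t^2/4 .
$$

It follows that $D(K)\le4m\varepsilon^2\|g\|^2$. The same bound holds for $D(K')$ by symmetry. Substituting both into (4) proves the claim. ∎

### 3.2 A twisted ring of prisms

We now construct a 4-polytope with a polygonal face that is regular, up to a Möbius transformation, in every inscribed realization.

An inscribed 3-polytope is an ideal polyhedron in the Klein model of hyperbolic space. We use Rivin's uniqueness theorem [12, 13]: a combinatorial equivalence of convex ideal polyhedra that preserves all dihedral angles is induced by an isometry.

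**Lemma 4.** *Let $k$ be odd. In an inscribed realization of the prism over a $k$-gon, with lateral edges $x_iy_i$, some Möbius transformation maps $x_i$ to $y_i$ for all $i$.*

*Proof.* Let $\alpha_i,\beta_i,\gamma_i$ be the interior hyperbolic dihedral angles at $x_ix_{i+1}$, $y_iy_{i+1}$ and $x_iy_i$. The angles at an ideal vertex of degree three sum to $\pi$, so

$$
\alpha_{i-1}+\alpha_i+\gamma_i=\pi=\beta_{i-1}+\beta_i+\gamma_i .
$$

Thus $\alpha_i-\beta_i=-(\alpha_{i-1}-\beta_{i-1})$. Since $k$ is odd, $\alpha_i=\beta_i$ for all $i$. Exchanging the two bases preserves all dihedral angles, and Rivin's theorem applies. ∎

From now on, $k$ is a sufficiently large odd multiple of $3$. Put $\theta=\frac\pi2+\frac\pi{2k}$ and

$$
u=(2,0,0),\qquad w=(2\cos\theta,\,2\sin\theta,\,0),\qquad z=(0,0,2).
$$

The closed path in $\mathbb R^3$ with steps $z,u,-z,w,z,-u,-z,-w$ visits the eight corners of a parallelepiped that is nearly a cube. Around the midpoint of each step, draw the circle of radius $1/2$ perpendicular to that step.

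The sphere of radius $\sqrt5/2$ about a corner contains the circles of the two steps that meet there. The other six circles lie strictly outside it, since for large $k$ their centers are at distance more than $2$ from that corner. The reflection that exchanges the two steps at the corner also exchanges their circles, and its mirror misses both circles.

Place a regular $k$-gon $Q$ on the first circle, with vertices $q_i$ ($i\in\mathbb Z/k$) in counterclockwise order. Move it around the path by the eight reflections.

Consider the two reflections at the ends of a horizontal step with direction angle $\varphi$. The linear part of their product is $-I$ on the plane spanned by that step and $z$, and is the identity on the perpendicular line. So the product sends the point with polar angle $\omega$ on one horizontal circle to the point with polar angle $\pi+2\varphi-\omega$ on the next. Composing these maps for $\varphi=0,\theta,\pi,\pi+\theta$ gives

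$$
\omega\longmapsto\omega+4\theta\equiv\omega+\frac{2\pi}k\pmod{2\pi}.
$$

Hence $Q$ returns to itself, with $q_i$ arriving at $q_{i+1}$.

We have obtained eight $k$-gons. Consecutive ones are mirror images, and their convex hull is a combinatorial prism. Lift the $8k$ points to $\mathcal S^3$ by inverse stereographic projection, and let $T_k$ be their convex hull. Cells with an empty circumsphere lift to facets of the same combinatorial type [3]. So $T_k$ is an inscribed 4-polytope that has the eight prisms among its facets and $Q$ as a 2-face. We keep the same names for the lifted points.

**Lemma 5.** *In every inscribed realization of a polytope that has $T_k$ as a face, some Möbius transformation maps the vertices of $Q$ to those of a regular $k$-gon on a great circle.*

*Proof.* Each of the eight prisms is inscribed in the 2-sphere cut out by its affine hull. Composing the maps from Lemma 4 gives a Möbius map of the circle through the $q_i$ that sends each $q_i$ to $q_{i+1}$. It preserves orientation. Its $k$-th power fixes at least three points, so it is the identity. The map is therefore conjugate to a rotation, and the $q_i$ are Möbius equivalent to the vertices of a regular $k$-gon. Finally, every Möbius map between two circles on a sphere extends to the sphere. ∎

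### 3.3 Attaching three pentagons

After a Möbius transformation, we may assume that the plane of $Q$ misses the origin. Regard $T_k\subset\mathbb R^4$ as a subset of $\mathbb R^7$.

For $a=1,2,3$, let $s=ak/3$. Choose a unit vector $\nu_a\in\mathbb R^4$ that is orthogonal to $q_s$ and $q_{s+1}$ and has negative inner product with the other vertices of $Q$. This is possible because every affine function on the plane of $Q$ extends to a linear function on $\mathbb R^4$. Define

$$
r_j=q_j-(\nu_a^\top q_j)(\nu_a+e_{4+a}),\qquad j=s+2,\ s+3,\ s+4 .
$$

The point $r_j$ is the reflection of $q_j$ in the hyperplane $(\nu_a+e_{4+a})^\perp$, so it lies on $\mathcal S^6$. Put $K_a=\{r_{s+2},r_{s+3},r_{s+4}\}$ and $p_a=q_s$, and let

$$
P_{7,k}=\operatorname{conv}(T_k\cup K_1\cup K_2\cup K_3).
$$

This is an inscribed 7-polytope with $8k+9$ vertices. We need the following faces.

* The coordinate $x_{4+a}$ is positive on $K_a$ and zero at all other vertices. Hence $K_a$ is the set of vertices not on a certain facet $F_a$. Also $T_k=F_1\cap F_2\cap F_3$ and $\operatorname{conv}(T_k\cup K_a)$ are faces.
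* The projection $x\mapsto x-x_{4+a}(\nu_a+e_{4+a})$ maps $\operatorname{conv}(T_k\cup K_a)$ onto $T_k$ and sends $r_j$ to $q_j$. Preimages of faces are faces. So $\operatorname{conv}(Q\cup K_a)$ is a 3-face, and the quadrilaterals $q_jq_{j+1}r_{j+1}r_j$ for $j=s+2,s+3$ are 2-faces.
* The pentagon $R_a=q_sq_{s+1}r_{s+2}r_{s+3}r_{s+4}$ is the mirror image of $q_s\cdots q_{s+4}$. Its plane meets $Q$ exactly in the edge $q_sq_{s+1}$, so $R_a$ is a facet of $\operatorname{conv}(Q\cup K_a)$.

For $d>7$, let $P_{d,k}$ be the pyramid over $P_{d-1,k}$. It can be inscribed with its base on the equator and its apex at a pole. It retains all the faces above, and each $K_a$ is again the set of vertices not on a facet. The Upper Bound Theorem [9] shows that a 7-polytope with $n$ vertices has $O(n^3)$ facets. Each pyramid adds one facet, so for fixed $d$ the polytope $P_{d,k}$ has $O(k^3)$ facets.

**Lemma 6.** *In every inscribed realization of $P_{d,k}$, at least two indices $a\in\{1,2,3\}$ satisfy $\|x-p_a\|\le40\pi/k$ for all $x\in K_a$.*

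*Proof.* First apply the Möbius transformation of Lemma 5, so that $Q$ is regular and lies on a great circle. We claim that in this position

$$
\|x-p_a\|\le20\pi/k\qquad\text{for all }a\text{ and all }x\in K_a. \tag{5}
$$

Shift the indices so that $s=0$, and put $f(x)=\|x-q_1\|/\|x-q_0\|$. Invert in a sphere centered at $q_0$. The distance between the images of $x$ and $q_1$ is proportional to $f(x)$.

The circumcircles of $Q$ and $R_a$ become lines through the image of $q_1$. Since $q_0q_1$ is an edge of both polygons, the remaining vertices of each lie in order on a ray starting at that point. In particular, $f(r_2)<f(r_3)<f(r_4)$. The circumcircles of the two quadrilateral faces miss $q_0$, so their images are circles. The intersecting secants theorem gives

$$
f(r_2)f(r_3)=f(q_2)f(q_3),\qquad f(r_3)f(r_4)=f(q_3)f(q_4).
$$

Thus $f(r_3)>\sqrt{f(q_2)f(q_3)}$, and

$$
f(r_4)<f(q_4)\sqrt{f(q_3)/f(q_2)} .
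$$

We have $f(q_j)=\sin\frac{(j-1)\pi}k\big/\sin\frac{j\pi}k$, which tends to $(j-1)/j$ as $k\to\infty$. The last bound therefore tends to $\sqrt3/2$, and for large $k$ we get $f\le0.9$ on $K_a$. For $x\in K_a$, it follows that

$$
\|x-q_0\|\le\|x-q_1\|+\|q_1-q_0\|\le0.9\,\|x-q_0\|+2\pi/k,
$$

which proves (5).

Now take $x\in K_a$ and $y\in K_b$ with $a\ne b$. In the present position, $\|p_a-p_b\|=\sqrt3$, and $\|x-y\|\ge1$ by (5). Hence

$$
\frac{\|x-p_a\|\,\|y-p_b\|}{\|x-y\|\,\|p_a-p_b\|}\le\Big(\frac{20\pi}k\Big)^2 .
$$

The left side is a cross-ratio, so the inequality also holds in the original realization. There the denominator is at most $4$, which gives $\|x-p_a\|\,\|y-p_b\|\le(40\pi/k)^2$. So at most one index violates the stated bound. ∎

We can now prove the main theorem.

**Theorem 7.** *For every $d\ge7$, there are infinitely many combinatorial types of inscribable $d$-polytopes with the following property: for each inscription $(V,H)$, some feasible matrix of (1) has the same block $S$ as $X(V,H)$ and a smaller trace.*

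*In particular, no inscription is optimal for any real weights. This remains true if the objective is replaced by $\operatorname{tr}(X)+\phi(S)$ for an arbitrary real function $\phi$, and if arbitrary constraints on $S$ are added.*

*Proof.* Fix $d$, and suppose that $P_{d,k}$ has a balanced inscription. The sets $K_a$ are disjoint, each consists of the vertices not on a facet, and the vertices $p_a$ lie on all three of these facets. By Lemma 6, we can apply Lemma 3 with $\varepsilon=40\pi/k$. Since $m=O(k^3)$, we obtain

$$
1\le16m\,(40\pi/k)^4=O(1/k),
$$

which is false for large $k$. Proposition 2 now gives the stated property. Different values of $k$ give different numbers of vertices. ∎

## 4 Polytopes where the SDP is tight

In this section, we give a sufficient condition for tightness and apply it to two classes of polytopes.

### 4.1 Inscriptions with small facets

The weights from Proposition 2 may be negative, whereas [5] requires $\lambda_{ij}\ge0$. A contraction can be added to that certificate on the complementary subspaces, as in [7, Remark 4.10]. We build one from the vertex–facet incidences, and show that it makes every weight positive.

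**Theorem 8.** *For all $d\ge2$ and $\kappa\in(0,1)$, there is $\eta>0$ with the following property. Let $(V,H)$ be an inscription of a $d$-polytope such that*

* *$\|h_j\|^2\le1+\eta^2$ for all $j$, and*
* *for every $x\in\mathcal S^{d-1}$, at least $\kappa m$ indices $j$ satisfy $\|h_j-x\|\le1/4$.*

*Then $X(V,H)$ is the unique solution of (1) for some positive weights.*

*Proof.* All implied constants depend only on $d$ and $\kappa$, and $\eta\le1/12$ is taken sufficiently small. For $(i,j)\in I^z$ we have $\|v_i-h_j\|^2=\|h_j\|^2-1\le\eta^2$.

Let $n_j$ be the number of vertices of facet $j$. Put $L_{ij}=1/n_j$ on $I^z$ and $L_{ij}=0$ elsewhere, and let $\delta_i=\sum_jL_{ij}>0$. Then $\sum_i\delta_i=m$, and the second hypothesis gives

$$
\sum_{i:\,\|v_i-x\|\le1/3}\delta_i\ge\kappa m\qquad\text{for all }x\in\mathcal S^{d-1}. \tag{6}
$$

It also gives $G\succeq\frac9{16}\kappa mI$.

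*Step 1: the inscription is balanced.* Let $Y$ be symmetric, and let $x$ be a unit vector with $|x^\top Yx|=\|Y\|$. Every unit vector $v$ within $1/3$ of $x$ has $|v^\top Yv|\ge\|Y\|/3$. By (6),

$$
\sum_i\delta_i(v_i^\top Yv_i)^2\ge\kappa m\|Y\|^2/9 .
$$

So the matrices $v_iv_i^\top$ span the symmetric matrices, and the self-adjoint operator $Y\mapsto\sum_i\delta_i(v_i^\top Yv_i)v_iv_i^\top$ has an inverse of norm $O(1/m)$. Let $Y$ be the preimage under this operator of

$$
G-\sum_i\delta_iv_iv_i^\top=\sum_{i,j}L_{ij}(h_jh_j^\top-v_iv_i^\top)=O(\eta m).
$$

The numbers $D_i=\delta_i(1+v_i^\top Yv_i)=\delta_i(1+O(\eta))$ satisfy (3). We may assume $\delta_i/2\le D_i\le2\delta_i$. Put $D=\operatorname{diag}(D_i)$.

*Step 2: a positive linear dependence.* By (6), the support function of the convex set $\{\sum_iD_ig_iv_i:0\le g_i\le1\}$ is at least $\kappa m/3$ in every unit direction. This set therefore contains the ball of radius $\kappa m/3$ about the origin, and hence the point $-\frac\kappa6\sum_iD_iv_i$. We obtain numbers $f_i=g_i+\kappa/6\in[\kappa/6,2]$ with $\sum_iD_if_iv_i=0$. Rescale them so that $\sum_iD_if_i^2=m$. They still lie between two positive constants.

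*Step 3: the certificate.* Put $\rho_i=\sqrt{D_i/m}$, and define

$$
U=D^{1/2}V^\top G^{-1/2},\qquad Z=H^\top G^{-1/2},\qquad b=(\rho_if_i)_{i=1}^n,\qquad \widetilde L=D^{-1/2}L .
$$

Both $[U\ b]$ and $Z$ have orthonormal columns. Let $\Pi=UU^\top+bb^\top$ and $\alpha=1-\sqrt\eta$, and set

$$
C=\alpha(I-\Pi)\widetilde L(I-ZZ^\top),\qquad N=D^{1/2}(UZ^\top+C).
$$

Since $U^\top C=0$ and $CZ=0$, we have $VN=H$, $NH^\top=DV^\top$, and

$$
D-NN^\top=D^{1/2}(I-UU^\top-CC^\top)D^{1/2}.
$$

The columns of $L$ sum to one, so Jensen's inequality gives $LL^\top\preceq\operatorname{diag}(\delta_i)$. Thus $\|\widetilde L\|\le1+O(\eta)$ and $\|C\|<1$. Consequently $D-NN^\top$ is positive semidefinite of rank $n-d$. By Lemma 1, $X(V,H)$ is the unique solution for the weights $\lambda_{ij}=-2N_{ij}$.

*Step 4: the weights are positive.* Row $i$ of $[U\ b]$ has norm $O(\rho_i)$, and each row of $Z$ has norm $O(m^{-1/2})$. Let $E=\widetilde LZ-U$ and $E'=\widetilde L^\top U-Z$. Row $i$ of $E$ and row $j$ of $E'$ are

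$$
D_i^{-1/2}\Big(\sum_jL_{ij}h_j-D_iv_i\Big)^{\!\top}G^{-1/2}
\qquad\text{and}\qquad
\Big(\sum_iL_{ij}v_i-h_j\Big)^{\!\top}G^{-1/2},
$$

with norms $O(\eta\rho_i)$ and $O(\eta m^{-1/2})$. Since $\sum_i\rho_i^2\le2$, we have $\|E\|=O(\eta)$. So row $i$ of $(I-\Pi)E$ also has norm $O(\eta\rho_i)$. Expanding $C$ gives

$$
UZ^\top+C=(1-\alpha)UZ^\top+\alpha\Big(\widetilde L-bb^\top\widetilde L-UE'^\top-(I-\Pi)EZ^\top\Big).
$$

Let $\bar f_j=\sum_iL_{ij}f_i$, so that $(bb^\top\widetilde L)_{ij}=\rho_if_i\bar f_j/\sqrt m$. For $(i,j)\notin I^z$ we have $\widetilde L_{ij}=0$, and therefore

$$
\lambda_{ij}=\frac{2D_i}m\Big(f_i\bar f_j+O(\sqrt\eta)\Big).
$$

Both $f_i$ and the average $\bar f_j$ are bounded below by a positive constant. Hence $\lambda_{ij}>0$ for small $\eta$. ∎

In both examples below, we use the following observation. If every point of the sphere is within $r<1$ of a vertex, then the support function of the polytope is at least $1-r^2/2$ in every unit direction. So the origin is interior and

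$$
\|h_j\|\le(1-r^2/2)^{-1}\qquad\text{for all }j. \tag{7}
$$

### 4.2 Example 1: Random polytopes

**Corollary 9.** *Fix $d\ge2$, and choose $n$ independent uniform points on $\mathcal S^{d-1}$. With probability tending to one as $n\to\infty$, their convex hull is an inscription that gives the unique solution of (1) for some positive weights.*

*Proof.* The expected number of facets is at most $c_1n$, where $c_1$ depends only on $d$ [4]. Fix $\gamma\in(0,1)$. By Markov's inequality, $m\le c_1n/\gamma$ with probability at least $1-\gamma$.

Apply the law of large numbers to a finite cover of the sphere by small caps. For some $c_2>0$ depending only on $d$, and for any fixed $r>0$, the following holds with probability tending to one: every $x\in\mathcal S^{d-1}$ has a vertex within $r$ and at least $c_2n$ vertices within $1/6$.

Take $\eta\le1/12$ from Theorem 8 for $\kappa=\gamma c_2/c_1$. Choose $r$ so that (7) implies the first hypothesis. Almost surely, each facet has $d$ vertices and each vertex lies on at least $d$ facets. Hence at least $c_2n\ge\kappa m$ facets have a vertex within $1/6$ of $x$, and these satisfy $\|h_j-x\|\le1/6+\eta\le1/4$.

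Theorem 8 thus applies with probability at least $1-\gamma-o(1)$. Since $\gamma$ was arbitrary, the result follows. ∎

With few vertices, the behavior is the opposite. The next result covers the sizes $n\le10$, $d\ge5$ of the random tests in [5]. It concerns the sampled inscription only, not other inscriptions of the same type.

**Proposition 10.** *Let $d\ge3$ and $n<\binom{d+1}2$. The probability that $n$ independent uniform points on $\mathcal S^{d-1}$ form an inscription that is optimal for some real weights is zero.*

*Proof.* It suffices to fix one simplicial list of facets. For a facet $F$, let $V_F$ be the matrix of its vertices, $\Delta_F=\det V_F$, and $y_F=\operatorname{adj}(V_F^\top)\mathbb 1$. The corresponding column of $H$ is $y_F/\Delta_F$. So $G$ is a nonzero multiple of

$$
\Gamma=\sum_F\Big(\prod_{F'\ne F}\Delta_{F'}^2\Big)y_Fy_F^\top,
$$

which is polynomial in $V$. By Proposition 2, optimality makes $\Gamma,v_1v_1^\top,\dots,v_nv_n^\top$ linearly dependent. Their Gram determinant is analytic on the connected manifold $(\mathcal S^{d-1})^n$. Its zero set has measure zero provided it is nonzero at one configuration, which need not realize the facet list.

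Place the vertices of one facet $F_0$ at a regular simplex centered at the origin in $e_d^\perp$. Then $V_{F_0}^\top$ has right kernel $\mathbb Re_d$ and left kernel $\mathbb R\mathbb 1$. So $\Delta_{F_0}=0$, and $y_{F_0}$ is a nonzero multiple of $e_d$. The corresponding $d$ matrices $v_iv_i^\top$ have Frobenius norm one and pairwise inner products $(d-1)^{-2}<1$, so they are independent. They are also orthogonal to $e_de_d^\top$.

Choose the remaining vertices generically. Then all other $\Delta_F$ are nonzero, so $\Gamma$ is a nonzero multiple of $e_de_d^\top$. Rank-one matrices span the symmetric matrices and $n+1\le\binom{d+1}2$, so the $n+1$ matrices are independent. ∎

### 4.3 Example 2: Polytopes with a prescribed facet

**Corollary 11.** *Every inscribable $d$-polytope $P$ with $d\ge2$ is combinatorially equivalent to a facet of a $(d+1)$-polytope for which the SDP is tight.*

*Proof.* Take the cap of points within distance $r$ of a pole of $\mathcal S^d$, and inscribe $P$ in its boundary. Choose a maximal $r$-separated subset of $\mathcal S^d$, and add those of its points that lie outside the cap. The convex hull has $P$ as a facet. Below, constants may depend on $P$ but not on $r$.

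Every point of the sphere is within $3r$ of a vertex, so (7) gives $\|h_j\|^2=1+O(r^2)$. Thus facet $j$ and the cap $\{x\in\mathcal S^d:h_j^\top x\ge1\}$ lie within $O(r)$ of $h_j$. There are $O(r^{-d})$ vertices, and a ball of radius $O(r)$ contains $O(1)$ of them. Hence $m=O(r^{-d})$.

The caps cover the sphere. Comparing volumes shows that $\Omega(r^{-d})$ of the $h_j$ lie within $1/4$ of any given unit vector. So the second hypothesis of Theorem 8 holds with $\kappa$ independent of $r$, and the first holds for small $r$. ∎

## 5 Conclusion

We showed that tuning the weights cannot make the SDP of [5] tight for all inscribable polytopes in any dimension $d\ge7$. The obstruction comes from the trace term, and it survives every change to the treatment of the slacks. On the other hand, positive weights recover random inscribed polytopes with many vertices exactly.

These results concern exact optimal solutions. Theorem 7 does not rule out finding an inscription by rounding an SDP solution or by alternating projections. The weights in Theorem 8 are computed from an inscription, and it would be useful to find them from the incidences alone.

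Since the SDP is tight for all polygons [5], the smallest dimension in which tightness fails lies between $3$ and $7$. We do not know its value. Our counterexamples are not simplicial, and we also do not know whether the SDP is tight for every inscribable simplicial polytope.

## References

1. K. A. Adiprasito, A. Padrol and L. Theran, *Universality theorems for inscribed polytopes and Delaunay triangulations*, Discrete Comput. Geom. 54 (2015), 412–431.
2. E. D. Bolker and B. Roth, *When is a bipartite graph a rigid framework?*, Pacific J. Math. 90 (1980), 27–44.
3. K. Q. Brown, *Voronoi diagrams from convex hulls*, Inform. Process. Lett. 9 (1979), 223–228.
4. C. Buchta, J. Müller and R. F. Tichy, *Stochastical approximation of convex bodies*, Math. Ann. 271 (1985), 225–235.
5. Y. Chen, J. Gouveia, W. Hare and A. Wiebe, *Determining inscribability of polytopes via rank minimization based on slack matrices*, arXiv:2502.01878 (2025).
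6. R. Connelly, *Rigidity and energy*, Invent. Math. 66 (1982), 11–33.
7. R. Connelly and S. J. Gortler, *Universal rigidity of complete bipartite graphs*, Discrete Comput. Geom. 57 (2017), 281–304; arXiv:1502.02278.
8. M. Firsching, *Realizability and inscribability for simplicial polytopes via nonlinear optimization*, Math. Program. 166 (2017), 273–295.
9. P. McMullen, *The maximum numbers of faces of a convex polytope*, Mathematika 17 (1970), 179–184.
10. A. Padrol and G. M. Ziegler, *Six topics on inscribable polytopes*, in Advances in Discrete Differential Geometry, Springer, 2016; arXiv:1511.03458.
11. J. Richter-Gebert, *Realization Spaces of Polytopes*, Lecture Notes in Math. 1643, Springer, 1996.
12. I. Rivin, *Euclidean structures on simplicial surfaces and hyperbolic volume*, Ann. of Math. 139 (1994), 553–580.
13. I. Rivin, *A characterization of ideal polyhedra in hyperbolic 3-space*, Ann. of Math. 143 (1996), 51–70.
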